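\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bn}{{\mathbf n}}
\newcommand{\bff}{{\mathbf f}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Least-Squares Neural Network Method\\ for Linear Advection-Reaction Equation:\\
A Sharp Condition for Capturing Jumps}
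\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares ReLU neural network (LSNN) method is formulated for continuous
velocity fields and is meant to capture discontinuous solutions. We determine how
much continuity this requires. If the velocity has bounded divergence and a modulus
of continuity $\omega$ with $\int_0^1\omega(s)^{-2}\,ds=\infty$, then the method
converges to every bounded solution of bounded variation, whatever its interfaces
and jumps. In dimension $d\ge3$ the condition is also necessary. Whenever the integral
is finite, we construct a divergence-free Sobolev field with modulus $\omega$ whose
unique bounded solution is piecewise analytic, with one flat interface, and for which
the method converges to a different function. Thus the critical H\"older exponent is
$1/2$. At that exponent the worst-case error with $n$ neurons has the exact order
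$(\log n)^{-1/2}$ for every fixed depth of at least three. For an $L^p$ residual the
critical exponent is $1-1/p$, and for an $L^1$ residual continuity suffices.
\end{abstract}

\section{Introduction}

In a linear advection-reaction problem, a jump in the inflow data travels along a
stream surface, and the reaction changes its size on the way. The least-squares ReLU
neural network (LSNN) method of Cai, Chen, and Liu \cite{CCL21} computes such solutions
without knowing the interface. It minimizes the $L^2$ residual functional of
\cite{BC01,DMMO04} over ReLU neural network (NN) functions. These functions are
continuous, so each jump has to be replaced by a transition layer. The method can
converge only if there are thin layers with small residual.

Cai, Choi, and Liu studied such layers for constant jumps in \cite{CCL24} and for
non-constant jumps in \cite{CCL23}. In \cite{CCL23} the problem is posed for a velocity
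field $\bb\in C^0(\bar\Omega)^d$. The analysis is carried out in two dimensions for
fields of piecewise constant direction, where a layer of width $\varepsilon$ contributes
$\sqrt\varepsilon$ to the error. A curved interface and a three-dimensional problem are
treated numerically. This leaves open the basic question of which velocity fields
allow the method to capture jumps.

We answer the question in terms of the modulus of continuity $\omega$ of $\bb$. For
$d\ge3$, the method converges for all such fields with bounded divergence, and all
bounded solutions of bounded variation, if and only if
\begin{equation}\label{criterion}
  \int_0^1\frac{ds}{\omega(s)^2}=\infty
\end{equation}
(see Theorem \ref{main}). The interfaces may be curved, may have corners and junctions,
and may be infinite in number. The term $\sqrt\varepsilon$ is replaced by
$(\int_\varepsilon^1\omega^{-2})^{-1/2}$, and this order is sharp (see Theorems
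\ref{approx} and \ref{flat}). When \eqref{criterion} fails, the counterexample has
essentially the exact solution of the first test problem in \cite{CCL23}. Its velocity
is divergence free and belongs to $W^{1,q}$ with $q>1$. The problem is therefore well
posed among bounded functions \cite{DL89}, and it lies in the class for which upwind
finite volumes converge \cite{Boyer}. Yet the LSNN approximations converge to a wrong
limit at every depth. So does every other minimizing sequence of Lipschitz functions,
such as conforming least-squares finite elements.

Other failures of residual minimization have different causes, for instance a
nonlinear shock \cite{ETO} or finite collocation \cite{Langer}. Here the equation is
linear, the integrals are exact, and the solution has zero residual in $L^2$. The
failure is a Lavrentiev gap. (Trial classes that contain discontinuous functions, as in
\cite{Zhang}, are not covered by our lower bounds.) The closest earlier results come
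from transport theory. Bouchut and Crippa \cite{BC06} showed that density of smooth
functions in the whole graph space is equivalent to forward and backward uniqueness,
and uniqueness is known to fail for rough fields \cite{Aiz,Dep,MS18,BCK}. It follows
that some functions in the graph space cannot be approximated. This does not decide
whether piecewise smooth solutions can be, and the two thresholds are in fact different
(see Remark \ref{needBV}).

Sufficiency is proved with the commutator of Friedrichs \cite{Fri} and DiPerna and
Lions \cite{DL89}. A single mollification is not enough at the threshold, so we average
over all scales with the weight $\omega^{-2}$. The same weight and the same integral
appear in the uniqueness theorem of Yamada and Watanabe for stochastic equations
\cite{YW}. For necessity we build a cell on which the derivative along a single vector
field satisfies a Poincar\'e inequality, and we chain copies of the cell toward the
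interface. The mechanism inside the cell, which moves small cubes rigidly and inserts
rescaled copies of the whole flow, is due to Kumar \cite{Kumar} and to Bru\`e, Colombo,
and Kumar \cite{BCK}. Our range of Sobolev exponents is the one found in \cite{BCK}. We
need a version with a Poincar\'e inequality and with H\"older continuity in all
variables, and we prove it in full.

Section \ref{sec:form} states the problem and the method. Section \ref{sec:err}
contains the main theorem and the upper bounds. Section \ref{sec:test} proves the lower
bounds on two test problems, and Section \ref{sec:concl} lists what remains open. The
cell is constructed in the Appendix.

\section{Problem formulation and the LSNN method}\label{sec:form}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$
and outward unit normal $\bn$, and put
$\Gamma_\pm=\{\bx\in\Gamma:\pm\bb\cdot\bn>0\}$. We study
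\begin{equation}\label{pde}
  u_\bb+\gamma u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_-,
\end{equation}
where $v_\bb=\dv(v\bb)-v\dv\bb$ in the sense of distributions. We measure the residual
in $L^p$, $1\le p<\infty$, and write $p'$ for the conjugate exponent. The LSNN method
is the case $p=2$. Throughout, $f\in L^p(\Omega)$, $g\in L^p(\Gamma_-)$, and
\begin{equation}\label{assume}
  \bb\in C^0(\bar\Omega)^d,\quad \dv\bb\in L^\infty(\Omega),\quad
  \gamma\in C^0(\bar\Omega),\quad \gamma-\tfrac1p\dv\bb\ge\gamma_0>0 .
\end{equation}

If $v\in BV(\Omega)$, mollifying $\bb$ shows that $v_\bb$ is the measure $\bb\cdot Dv$.
A \emph{BV solution} of \eqref{pde} is a function $u\in BV(\Omega)\cap L^\infty(\Omega)$
with $u_\bb=f-\gamma u$ whose trace on $\Gamma_-$ is $g$. This includes every solution
that is piecewise Lipschitz on a finite partition into Lipschitz subdomains.

A \emph{modulus} is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that
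$\omega(0+)=0$ and $\omega(s)/s$ is nonincreasing. We write $\bb\in C^\omega$ if
$|\bb(\bx)-\bb(\by)|\le C\omega(|\bx-\by|)$ for $0<|\bx-\by|\le1$. Every continuous
field on $\bar\Omega$ has a modulus. For $p>1$ set
\[
  J_p(\varepsilon)=\int_\varepsilon^1\frac{ds}{\omega(s)^{p'}},\qquad 0\le\varepsilon<1 .
\]
Since $\omega(s)\ge\omega(1)s$ and $\omega(s/2)\ge\omega(s)/2$, we have
\begin{equation}\label{doubling}
  J_p(\varepsilon)^{-1/p'}\ge c\,\varepsilon^{1/p}
  \quad\text{and}\quad J_p(\varepsilon/2)\le CJ_p(\varepsilon)
  \qquad(0<\varepsilon\le\tfrac12).
\end{equation}
Positive constants $c,C$ may depend on the problem, $\omega$, the exponents, and the
depth. They never depend on $\varepsilon$, the number of neurons, or the trial function.

As in \cite{CCL23}, $\cM(d,1,L,n)$ is the set of scalar ReLU NN functions on $\R^d$
with depth $L$, that is, $L-1$ hidden layers, and with $n$ hidden neurons in total. The
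weights are unrestricted, and the sets increase with $n$. Their elements are continuous
piecewise linear (CPWL) functions.

\begin{proposition}\label{nn}
Let $L\ge2$.
\begin{enumerate}
\item[\rm(i)] The union of the sets $\cM(d,1,L,n)$ over $n$ is dense in $W^{1,p}(\Omega)$.
\item[\rm(ii)] A function in $\cM(d,1,L,n)$ has at most $(n+1)^{d(L-1)}$ affine pieces.
\item[\rm(iii)] {\rm(see \cite{BHRSY})} Every CPWL function on $\R^d$ with finitely many
pieces belongs to $\cM(d,1,3,n)$ for some $n$.
\end{enumerate}
\end{proposition}

Parts (i) and (ii) are standard. Polynomials are sums of polynomials of single linear
forms, each of which is a $W^{1,\infty}$ limit of linear splines of that form, and an
extra layer costs two neurons. Each hidden layer cuts each convex piece into at most
$(n+1)^d$ parts.

With $\bff=(f,g)$, define the functional and the graph norm
\[
  \cL_p(v;\bff)=\|v_\bb+\gamma v-f\|_{p}^p+\int_{\Gamma_-}|\bb\cdot\bn|\,|v-g|^p,
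  \qquad \tn{v}_p=\big(\|v\|_p^p+\|v_\bb\|_p^p\big)^{1/p}.
\]
The infimum over a network class need not be attained. For a fixed depth $L\ge2$, we
therefore let $u_n\in\cM(d,1,L,n)$ be any function with
\begin{equation}\label{lsnn}
  \cL_p(u_n;\bff)\le\inf_{v\in\cM(d,1,L,n)}\cL_p(v;\bff)+\frac1n .
\end{equation}

\begin{lemma}\label{stab}
Every $v\in\Lip(\bar\Omega)$ satisfies $\tn{v}_p^p\le C\cL_p(v;\mathbf 0)$. If
$\operatorname{dist}(\Gamma_-,\Gamma_+)>0$, then also $\cL_p(v;\mathbf 0)\le C\tn{v}_p^p$.
\end{lemma}

\begin{proof}
The Gauss--Green formula holds for fields that are continuous on $\bar\Omega$ and have
bounded divergence. (Approximate the field with the operators $M_s$ of Section
\ref{sec:err}.) Applied to $|v|^p\bb$, it gives
\[
  p\gamma_0\|v\|_p^p\le p\|v\|_p^{p-1}\|v_\bb+\gamma v\|_p
  +\int_{\Gamma_-}|\bb\cdot\bn|\,|v|^p ,
\]
and the first bound follows. For the second, apply it to $\zeta|v|^p\bb$, where $\zeta$
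is Lipschitz, equal to $1$ on $\Gamma_-$, and equal to $0$ on $\Gamma_+$.
\end{proof}

\begin{proposition}\label{limit}
As $n\to\infty$, $\cL_p(u_n;\bff)\to\inf_{v\in\Lip(\bar\Omega)}\cL_p(v;\bff)$. If $p=2$,
all minimizing sequences in $\Lip(\bar\Omega)$ converge in the graph norm to one and the
same function $u_*$.
\end{proposition}

\begin{proof}
The functional is continuous on $W^{1,p}(\Omega)$, so the first claim follows from
Proposition \ref{nn}(i). The second follows from Lemma \ref{stab} and the identity
\[
  \tfrac12\cL_2(v-w;\mathbf 0)=\cL_2(v;\bff)+\cL_2(w;\bff)
  -2\cL_2\big(\tfrac{v+w}2;\bff\big). \qedhere
\]
\end{proof}

Hence the LSNN method always has a limit, and the question is whether this limit is
the solution.

\section{Error estimates}\label{sec:err}

We first state the main result. Put
\[
  q_p=\frac{p(d-1)}{d+p-2}.
\]
For $d\ge3$ and $p>1$ we have $1<q_p<p$. In particular $q_2=2-2/d$.

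\begin{theorem}\label{main}
Let $1<p<\infty$ and $L\ge2$, and let $\omega$ be a modulus.
\begin{enumerate}
\item[\rm(a)] Suppose that $J_p(0)=\infty$. If $\bb\in C^\omega$ and $u$ is a BV solution
of \eqref{pde}, then $\cL_p(u_n;\bff)\to0$ and $\tn{u-u_n}_p\to0$.
\item[\rm(b)] Suppose that $J_p(0)<\infty$, $d\ge3$, and $1\le q<q_p$. On
$\Omega=(-1,1)^{d-1}\times(0,1)$ there is a divergence-free field
$\bb\in C^\omega\cap W^{1,q}$, with inflow boundary $\{x_d=0\}$, such that the following
holds for $\gamma=1$, $f=0$, and $g=\mathbf 1_{\{x_1>0\}}$. The only bounded weak solution
of \eqref{pde} is $u=e^{-x_d}\mathbf 1_{\{x_1>0\}}$, but
\[
  \inf_{v\in\Lip(\bar\Omega)}\cL_p(v;\bff)>0
  \quad\text{and}\quad\inf_{v\in\Lip(\bar\Omega)}\tn{u-v}_p>0 .
\]
In particular, for $p=2$ the functions $u_n$ converge to a limit $u_*\ne u$.
\end{enumerate}
For $p=1$, the conclusion of {\rm(a)} holds for every field satisfying \eqref{assume}.
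\end{theorem}

For $\omega(s)=s^\alpha$, the condition in (a) is $\alpha\ge1-1/p$. For $p=2$ and
$\omega(s)=\sqrt s\,|\log s|^\lambda$ near $0$, it is $\lambda\le1/2$. We prove (a) in
this section and (b) in the next one. The first step shows that errors living on
different scales add in $\ell^p$.

\begin{lemma}\label{hardy}
Let $1<p<\infty$. Let $h_s(\bx)$ be jointly measurable, with $\|h_s\|_1\le\omega(s)$ and
$\|h_s\|_\infty\le\omega(s)/s$ for $0<s\le1$. Then, for $0<\varepsilon<1$,
\[
  \Big\|\frac1{J_p(\varepsilon)}\int_\varepsilon^1h_s\,\frac{ds}{\omega(s)^{p'}}\Big\|_p
  \le p\,J_p(\varepsilon)^{-1/p'} .
\]
\end{lemma}

\begin{proof}
Let $\|\phi\|_{p'}=1$, let $\phi^*$ be the decreasing rearrangement of $|\phi|$, and put
$\phi^{**}(s)=s^{-1}\int_0^s\phi^*$. The function $s|h_s|/\omega(s)$ is at most $1$ and
has integral at most $s$. Hence $|\int_\Omega h_s\phi|\le\omega(s)\phi^{**}(s)$. Hardy's
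inequality gives $\|\phi^{**}\|_{L^{p'}(0,\infty)}\le p$. Since $(p'-1)p=p'$, H\"older's
inequality gives
\[
  \int_\varepsilon^1\omega(s)^{1-p'}\phi^{**}(s)\,ds\le p\,J_p(\varepsilon)^{1/p}.
\]
Divide by $J_p(\varepsilon)$ and take the supremum over $\phi$.
\end{proof}

\begin{theorem}\label{approx}
Let $1<p<\infty$, let $\bb\in C^\omega$, and let $u$ be a BV solution. There are
functions $v_\varepsilon\in C^\infty(\R^d)$, $0<\varepsilon\le1/2$, with
$\|\nabla^kv_\varepsilon\|_\infty\le C\varepsilon^{-k}$ for $k=0,1,2$ and with the
following properties.
\begin{enumerate}
\item[\rm(i)] If $J_p(0)=\infty$, then $\tn{u-v_\varepsilon}_p\to0$ and
$v_\varepsilon\to g$ in $L^p(\Gamma_-)$ as $\varepsilon\to0$.
\item[\rm(ii)] If $u_\bb\in BV(\Omega)\cap L^\infty(\Omega)$, then
$\tn{u-v_\varepsilon}_p\le CJ_p(\varepsilon)^{-1/p'}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Omega$ is Lipschitz, there are finitely many $\zeta_i\in C_c^\infty(\R^d)$ with
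$\sum_i\zeta_i=1$ near $\bar\Omega$, and smooth probability densities $\eta_i$ supported
in the unit ball, such that
\[
  \bx+s\by\in\Omega\quad\text{for }\bx\in\Omega_i:=\bar\Omega\cap\supp\zeta_i,\
  \by\in\supp\eta_i,\ 0<s\le1 .
\]
Extend functions by zero outside $\Omega$ and put
\[
  M_s^ih(\bx)=\int h(\bx+s\by)\eta_i(\by)\,d\by,\qquad M_sh=\sum_i\zeta_iM_s^ih .
\]
For $h\in L^p(\Omega)$ we have $M_sh\to h$ in $L^p(\Omega)$ as $s\to0$. For
$h\in BV\cap L^\infty$,
\begin{equation}\label{bvtrans}
  \|M_s^ih-h\|_{L^1(\Omega_i)}\le s\,|Dh|(\Omega),\qquad
  \|M_s^ih-h\|_{L^\infty(\Omega_i)}\le2\|h\|_\infty ,
\end{equation}
and $M_sh$ converges to the trace of $h$ almost everywhere on $\Gamma$
\cite[Section 5.3]{EG}, hence in $L^p(\Gamma)$.

Because $\sum_i(\zeta_i)_\bb=0$ and $u_\bb=\bb\cdot Du$, the commutator is
\[
  \varrho_s:=(M_su)_\bb-M_s(u_\bb)=\sum_i(\zeta_i)_\bb\,(M_s^iu-u)+\sum_i\zeta_i\varrho_s^i,
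\]
where, for $\bx\in\Omega_i$,
\[
  \varrho_s^i(\bx)=s^{-d}\int_\Omega\eta_i\Big(\frac{\by-\bx}s\Big)
  \big(\bb(\bx)-\bb(\by)\big)\cdot dDu(\by).
\]
Fubini's theorem gives $\|\varrho_s^i\|_{L^1(\Omega_i)}\le C\omega(s)|Du|(\Omega)$.
Integration by parts in $\by$ gives
$|\varrho_s^i|\le\|u\|_\infty(C\omega(s)/s+\|\dv\bb\|_\infty)$. Together with
\eqref{bvtrans} and $s\le C\omega(s)$, this yields
\begin{equation}\label{comm}
  \|\varrho_s\|_1\le C\omega(s),\qquad\|\varrho_s\|_\infty\le C\omega(s)/s .
\end{equation}

Let $\nu_\varepsilon$ be the probability measure
$J_p(\varepsilon)^{-1}\omega(s)^{-p'}ds$ on $(\varepsilon,1)$, and define
\[
  v_\varepsilon=\int M_su\,d\nu_\varepsilon(s).
\]
The derivative bounds hold because $\|\nabla^kM_su\|_\infty\le Cs^{-k}$. Moreover,
\[
  v_\varepsilon-u=\int(M_su-u)\,d\nu_\varepsilon,\qquad
  (v_\varepsilon-u)_\bb=\int\big(M_s(u_\bb)-u_\bb\big)\,d\nu_\varepsilon
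  +\int\varrho_s\,d\nu_\varepsilon .
\]
By \eqref{comm} and Lemma \ref{hardy}, the last integral has $L^p$ norm at most
$CJ_p(\varepsilon)^{-1/p'}$. If $J_p(0)=\infty$, then $\nu_\varepsilon((\delta,1))\to0$
for every $\delta>0$. So the other two integrals tend to zero in $L^p(\Omega)$, and
$v_\varepsilon\to g$ in $L^p(\Gamma_-)$. This proves (i). Under the hypothesis of (ii),
\eqref{bvtrans} shows that $M_su-u$ and $M_s(u_\bb)-u_\bb$ also satisfy the bounds
\eqref{comm}. Lemma \ref{hardy} then applies to all three integrals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(a)} and of the case $p=1$]
For $p>1$ take $v_\varepsilon$ from Theorem \ref{approx}. For $p=1$ take
$v_\varepsilon=M_\varepsilon u$, which has the convergence properties in Theorem
\ref{approx}(i) by the first bound in \eqref{comm}. In both cases
$\cL_p(v_\varepsilon;\bff)\to0$, so $\cL_p(u_n;\bff)\to0$ by Proposition \ref{limit}.
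Applying Lemma \ref{stab} to $v-v_\varepsilon$ and letting $\varepsilon\to0$, we obtain
\begin{equation}\label{reliable}
  \tn{u-v}_p^p\le C\cL_p(v;\bff)\quad\text{for all }v\in\Lip(\bar\Omega).
\end{equation}
Now take $v=u_n$.
\end{proof}

\begin{theorem}\label{rate}
In the setting of Theorem \ref{main}{\rm(a)}, assume also that $L\ge3$, that
$u_\bb\in BV(\Omega)\cap L^\infty(\Omega)$, and that
$\operatorname{dist}(\Gamma_-,\Gamma_+)>0$. Then, for all large $n$,
\[
  \tn{u-u_n}_p\le C\,J_p\big(n^{-1/(3d)}\big)^{-1/p'} .
\]
\end{theorem}

\begin{proof}
The second bound of Lemma \ref{stab} passes to the limit in the same way as the first.
With \eqref{lsnn} and \eqref{reliable}, it gives
$\tn{u-u_n}_p^p\le C(\tn{u-v}_p^p+1/n)$ for every $v\in\cM(d,1,L,n)$.

Let $\varepsilon=n^{-1/(3d)}$. Interpolate $v_\varepsilon$ linearly on the simplices
that meet $\Omega$ in a uniform Kuhn triangulation of mesh size $h=C_1n^{-1/d}$. The
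interpolant $v$ is a linear combination of at most $Ch^{-d}$ translated and dilated
copies of one hat function. By Proposition \ref{nn}(iii), $v\in\cM(d,1,L,n)$ if $C_1$
and $n$ are large. Also
$\|v-v_\varepsilon\|_{W^{1,\infty}(\Omega)}\le Ch\varepsilon^{-2}\le C\varepsilon$. The
claim follows from Theorem \ref{approx}(ii) and \eqref{doubling}.
\end{proof}

\section{Test problems}\label{sec:test}

In this section $d\ge3$, $m=d-1$, $1<p<\infty$, and $1\le q<q_p$. We write points as
$(x,t)$ with $x=(x_1,x')\in\R^m$. Let $Q=[-\frac12,\frac12]^m$ and
$U=Q\times[-\frac12,\frac12]$, and for $z\in\Lip(U)$ put
\[
  \Theta(z)=\int_Q\int_Q\big|z(y,\tfrac12)-z(x,-\tfrac12)\big|\,dx\,dy .
\]
Both test problems are assembled from the following cell, whose construction is given
in the Appendix.

\begin{lemma}\label{cell}
For every $\theta\in(0,1)$ there is a field $B\in C^{0,\theta}\cap W^{1,q}(\R^d;\R^m)$,
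supported in $U$ and with $\dv_xB=0$, such that
\begin{equation}\label{poincare}
  \Theta(z)\le C\,\|z_t+B\cdot\nabla_xz\|_{L^p(U)}\quad\text{for all }z\in\Lip(U).
\end{equation}
\end{lemma}

A \emph{box} is a set $K=\Psi_K(U)$, where $\Psi_K(x,t)=(x_K+rx,\,t_K+\tau t)$ and
$r,\tau>0$. The \emph{copy of $B$ in $K$} is $B_K=(r/\tau)\,B\circ\Psi_K^{-1}$. It is
divergence free in $x$ and vanishes outside the interior of $K$. By the chain rule,
\begin{equation}\label{scaling}
  \|(\partial_t+B\cdot\nabla_x)(z\circ\Psi_K)\|_{L^p(U)}
  =\tau^{1/p'}r^{-m/p}\,\|z_t+B_K\cdot\nabla_xz\|_{L^p(K)} .
\end{equation}

\subsection{The advection velocity field}\label{sec:field}

Let $\omega$ be a modulus for which
\begin{equation}\label{regular}
  \omega(s)/s^\theta\text{ is nonincreasing for some }\theta\in(0,1),
\end{equation}
and take $B$ from Lemma \ref{cell} with this $\theta$. For $j\ge1$ put $\ell_j=2^{-j}$
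and
\[
  S_j=(\tfrac12\ell_j,\tfrac32\ell_j)\times(-\tfrac12,\tfrac12)^{m-1},\qquad
  R_j=S_j\cap S_{j+1}=(\tfrac12\ell_j,\tfrac34\ell_j)\times(-\tfrac12,\tfrac12)^{m-1}.
\]
Only consecutive slabs $S_j$ overlap. We tile $S_j$ with cubes of side $\ell_j$.

Let $P_j$ be the largest integer power of two not exceeding
$2\omega(\frac12)\ell_j/\omega(\ell_j)$. Then
\begin{equation}\label{periods}
  P_1=1,\qquad P_{j+1}\in\{P_j,\tfrac12P_j\},\qquad
  P_j\asymp\frac{\ell_j}{\omega(\ell_j)},\qquad c\,\ell_j\le P_j\le C\ell_j^{1-\theta}.
\end{equation}
The \emph{runs} of $S_j$ are the time intervals
\[
  \Big(\big(i+\tfrac{\sigma_j}8\big)P_j,\ \big(i+\tfrac{\sigma_j+1}8\big)P_j\Big),
  \qquad i=0,\dots,P_j^{-1}-1 ,
\]
where $\sigma_j\in\{1,\dots,7\}$. Modulo $P_{j+1}$, the runs of $S_j$ meet at most two
of the eight open slots of length $P_{j+1}/8$. We may therefore choose the $\sigma_j$
inductively so that runs of consecutive slabs are disjoint.

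In every box of the form (cube of $S_j$)$\,\times\,$(run of $S_j$) we place a copy of
$B$. These boxes have disjoint interiors. Let $b$ be the sum of all the copies and of
their mirror images in the plane $\{x_1=0\}$. By \eqref{periods} and \eqref{regular},
the values of a copy in $S_j$ at two points a distance $s\le1$ apart differ by at most
\[
  C\omega(\ell_j)\min\{1,(s/\ell_j)^\theta\}\le C\omega(s).
\]
At most one copy is nonzero at any point. Hence the sum converges uniformly,
$b\in C^\omega$, $\dv_xb=0$, and $b=0$ on $\{x_1=0\}$. The copies in $S_j$ contribute
at most $C\ell_jP_j^{-q}$ to $\int|\nabla_{x,t}b|^q$, so
\begin{equation}\label{sobolev}
  b\in W^{1,q}\quad\text{if}\quad\int_0^1\big(\omega(s)/s\big)^q\,ds<\infty .
\end{equation}

For $\kappa\in\{0,1\}$, with $e_1$ the first coordinate vector, define
\begin{equation}\label{testproblem}
\begin{gathered}
  \Omega=\{(x,t):x-\kappa t^2e_1\in(-1,1)^m,\ 0<t<1\},\\
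  \bb(x,t)=\big(2\kappa te_1+b(x-\kappa t^2e_1,t),\ 1\big),\qquad
  \gamma=1,\quad f=0,\quad g=\mathbf 1_{\{x_1>0\}} .
\end{gathered}
\end{equation}
The field $\bb$ is divergence free, belongs to $C^\omega$, and is tangent to the lateral
boundary and to the surface $\{x_1=\kappa t^2\}$. Thus $\Gamma_-$ and $\Gamma_+$ are the
faces $t=0$ and $t=1$, and
\[
  u(x,t)=e^{-t}\,\mathbf 1_{\{x_1>\kappa t^2\}}
\]
is a BV solution with the non-constant jump $e^{-t}$. In the variable
$x-\kappa t^2e_1$, the problem is an initial value problem with the compactly supported
velocity $b$. So whenever $b\in W^{1,1}$, the DiPerna--Lions theorem \cite{DL89} shows
that $u$ is the only bounded weak solution.

Given $v\in\Lip(\bar\Omega)$, put
\[
  z(x,t)=e^tv(x+\kappa t^2e_1,t),\qquad Tz=z_t+b\cdot\nabla_xz .
\]
Then $Tz$ equals $e^t(v_\bb+v)$ at the corresponding point. Let $A_j(t)$ be the mean of
$z(\cdot,t)$ over $R_j$, and let $a_j^+$ be the mean of $A_j(t)$ over
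$t\in P_j\Z\cap[0,1)$. Define $a_j^-$ in the same way from the mirror image of $R_j$.
For the exact solution these numbers would be $1$ and $0$. For a Lipschitz function,
$a_j^+-a_j^-\to0$. The next lemma bounds the cost of this discrepancy from below.

\begin{lemma}\label{chain}
For every $v\in\Lip(\bar\Omega)$ and $k\ge1$,
\[
  1\le|a_k^+-a_k^-|+C\,J_p(\ell_k)^{1/p'}
  \min\big\{\cL_p(v;\bff)^{1/p},\ \tn{u-v}_p\big\},
\]
with $C$ independent of $k$.
\end{lemma}

\begin{proof}
We use two elementary steps. First, if $(s,s')$ meets no run of $S_i$ or $S_{i+1}$,
then $b=0$ on $R_i\times(s,s')$, and
\begin{equation}\label{idle}
  |A_i(s')-A_i(s)|\le C(s'-s)^{1/p'}\ell_i^{-1/p}\|Tz\|_{L^p(R_i\times(s,s'))}.
\end{equation}
Second, let $(s,s')$ be a run of $S_i$ and let $R_l,R_{l'}\subset S_i$, possibly with
$l=l'$. Each of these two sets fills a fixed fraction, at least $1/4$, of every cube of
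$S_i$. Hence $|A_{l'}(s')-A_l(s)|$ is at most $16$ times the mean of
$\Theta(z\circ\Psi_K)$ over the $\ell_i^{1-m}$ boxes $K$ of this run. By
\eqref{poincare}, \eqref{scaling}, and H\"older's inequality,
\begin{equation}\label{run}
  |A_{l'}(s')-A_l(s)|\le CP_i^{1/p'}\ell_i^{-1/p}\|Tz\|_{L^p(S_i\times(s,s'))}.
\end{equation}

Fix $t\in P_j\Z\cap[0,1)$ and $t'\in P_{j+1}\Z\cap[t,t+P_j)$. Let $(s,s')$ be the run of
$S_{j+1}$ inside $(t',t'+P_{j+1})$. We compare, in this order,
\[
  A_j(t),\quad A_j(s),\quad A_{j+1}(s'),\quad A_{j+1}(t').
\]
The middle comparison is \eqref{run}. The interval $(t,s)$ consists of whole runs of
$S_j$ and $S_{j+1}$ and the gaps between them. The interval $(t',s')$ consists of whole
runs of $S_{j+1}$ and $S_{j+2}$ and the gaps between them. These three slabs have at
most seven runs in $(t,t+P_j)$. With $\tilde S_j=S_j\cup S_{j+1}\cup S_{j+2}$, a bounded
number of steps \eqref{idle} and \eqref{run} therefore gives
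\[
  |A_j(t)-A_{j+1}(t')|\le CP_j^{1/p'}\ell_j^{-1/p}\|Tz\|_{L^p(\tilde S_j\times(t,t+P_j))}.
\]
Averaging over $t'$ and $t$, and using H\"older's inequality and \eqref{periods}, we get
\[
  |a_j^+-a_{j+1}^+|\le CP_j\ell_j^{-1/p}\|Tz\|_{L^p(\tilde S_j\times(0,1))}
  \le C\frac{\ell_j^{1/p'}}{\omega(\ell_j)}\|Tz\|_{L^p(\tilde S_j\times(0,1))}.
\]
The sets $\tilde S_j$ have bounded overlap, and
$\sum_{j<k}\ell_j\omega(\ell_j)^{-p'}\le2J_p(\ell_k)$. Summing over $j<k$, and arguing in
the same way on the other side, we find
\begin{equation}\label{telescoped}
  |a_1^\pm-a_k^\pm|\le CJ_p(\ell_k)^{1/p'}\|v_\bb+v\|_p .
\end{equation}

Let $E$ be the minimum in the statement. Since $u_\bb+u=0$, we have
$\|v_\bb+v\|_p\le CE$. Since $P_1=1$, the numbers $a_1^\pm$ are means of $v$ over parts
of $\Gamma_-$, so $|a_1^+-1|+|a_1^-|\le C\cL_p(v;\bff)^{1/p}$. The same quantity is at
most $C\tn{u-v}_p$, by the one-dimensional trace inequality in $t$. Indeed, $b=0$ on
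$R_1\times(0,\frac1{16})$ and on its mirror image, because $\sigma_1,\sigma_2\ge1$. Thus
$|a_1^+-a_1^-|\ge1-CE$. Combine this with \eqref{telescoped} and
$J_p(\ell_k)\ge J_p(\frac12)>0$.
\end{proof}

\subsection{A problem with a flat interface}

For $\kappa=0$, the function $u$ is the solution of the first test problem in
\cite{CCL23}, up to a change of coordinates, an additive constant, and extra variables.

\begin{theorem}\label{flat}
Let $\omega$ satisfy \eqref{regular}, and consider \eqref{testproblem} with $\kappa=0$.
For $0<\varepsilon\le1/2$, every $v$ with $\|\nabla v\|_\infty\le1/\varepsilon$ satisfies
\begin{equation}\label{flatlower}
  \min\big\{\cL_p(v;\bff)^{1/p},\ \tn{u-v}_p\big\}\ge c\,J_p(\varepsilon)^{-1/p'} .
\end{equation}
Consequently, as $\varepsilon\to0$,
\[
  \inf\big\{\tn{u-v}_p:\|\nabla v\|_\infty\le1/\varepsilon\big\}
  \asymp J_p(\varepsilon)^{-1/p'} .
\]
\end{theorem}

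\begin{proof}
A point of $R_k$ is within $\frac32\ell_k$ of its mirror image, so
$|a_k^+-a_k^-|\le5\ell_k/\varepsilon$. Choose $k$ with
$\varepsilon/20<\ell_k\le\varepsilon/10$. Then Lemma \ref{chain} and \eqref{doubling}
give \eqref{flatlower}. The matching upper bound is Theorem \ref{approx}(ii), applied
with a constant multiple of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(b)}]
We replace $\omega$ by a smaller modulus that satisfies \eqref{regular} and the condition
in \eqref{sobolev}. Since $q<p$, we can choose $1-1/q<\alpha<1/p'<\theta<1$. Put
\[
  \omega_1(s)=\min\{\omega(s),s^\alpha\},\qquad
  \tilde\omega(s)=\inf_{0<\lambda\le1}\lambda^{-\theta}\omega_1(\lambda s).
\]
Then $\int_0^1\omega_1^{-p'}<\infty$ and $\tilde\omega\le\omega_1$. The function
$\tilde\omega$ is nondecreasing, and $\tilde\omega(s)/s^\theta$ is nonincreasing. Write
$\xi=\theta p'>1$. Since $\omega_1$ is nondecreasing,
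\[
  \tilde\omega(s)^{-p'}=s^{-\xi}\sup_{r\le s}\,r^{\xi}\omega_1(r)^{-p'}
  \le\xi s^{-\xi}\int_0^sr^{\xi-1}\omega_1(r)^{-p'}\,dr .
\]
So $\tilde\omega>0$, and Fubini's theorem gives
$\int_0^1\tilde\omega^{-p'}\le\frac{\xi}{\xi-1}\int_0^1\omega_1^{-p'}<\infty$.

Take the problem \eqref{testproblem} built from $\tilde\omega$, with $\kappa=0$. Its
field lies in $C^\omega$. It lies in $W^{1,q}$ by \eqref{sobolev}, because
$(1-\alpha)q<1$. Hence $u$ is the only bounded weak solution. The right-hand side of
\eqref{flatlower} is bounded below uniformly in $\varepsilon$, so both infima are
positive. The last assertion follows from Proposition \ref{limit}.
\end{proof}

\begin{remark}\label{needBV}
In Theorem \ref{main}(a), regularity of the solution cannot be replaced by regularity
of the data. Take $\bb=(B,1)$ on $U$, with $\theta$ as close to $1$ as desired, and take
$\gamma=1$ and $f=0$. Apply \eqref{poincare} to $z=e^{t+1/2}v$. The triangle inequality
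then gives $\int_Q\int_Q|g(x)-g(y)|\,dx\,dy\le C\cL_p(v;\bff)^{1/p}$ for every Lipschitz
$v$. So the residual stays away from zero for every non-constant $g$, however smooth.
\end{remark}

\subsection{A problem with a curved interface}

For $\kappa=1$ the interface is parabolic, as in the fifth test problem of
\cite{CCL23}. Curvature prevents a function with few affine pieces from forming a very
thin layer, and we obtain a lower bound with no restriction on the weights.

\begin{theorem}\label{curved}
Let $\omega$ satisfy \eqref{regular}, put $\varkappa=\max\{8,2/(1-\theta)\}$, and
consider \eqref{testproblem} with $\kappa=1$. Every CPWL function $v$ on $\R^d$ with at
most $N\ge2$ affine pieces satisfies
\[
  \tn{u-v}_p\ge c\,J_p(N^{-\varkappa})^{-1/p'} .
\]
In particular, for $p=2$ and $\omega(s)=\sqrt s$, the field is divergence free and
belongs to $C^{0,1/2}\cap W^{1,q}$, and for every fixed $L\ge3$ and all large $n$,
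\begin{equation}\label{lograte}
  c\,(\log n)^{-1/2}\le\tn{u-u_n}_2\le C\,(\log n)^{-1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Where $|v|>2$ we have $|u_\bb|\le1\le|u-v|$. So replacing $v$ by
$\max\{-2,\min\{2,v\}\}$ increases $\tn{u-v}_p$ by at most a factor of $2$. We may thus
assume that $|v|\le2$ and that $v$ has at most $N+2$ affine pieces. There are at most
$(N+2)^2$ hyperplanes on which two distinct pieces agree, and $v$ is affine on every ball
that meets none of them.

Choose $(x',t)$ uniformly from $(-\frac12,\frac12)^{m-1}\times(P_k\Z\cap[0,1))$, and
consider the ball of radius $\rho=\sqrt{\ell_k}$ about the interface point $(t^2,x',t)$.
A hyperplane with unit normal $(w_1,w',w_d)$ meets this ball only if
\[
  |w_1t^2+w'\cdot x'+w_dt+w_0|\le\rho ,
\]
where $w_0$ is its offset. If $|w'|\ge1/2$, this event has probability at most $C\rho$.
Otherwise $w_1^2+w_d^2\ge3/4$. For each $x'$, the admissible $t\in[0,1]$ then form at
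most two intervals. Each has length at most $C\sqrt\rho$, as one sees by interpolating
the quadratic at its endpoints and midpoint. In both cases the probability is at most
$C(\sqrt\rho+P_k)$.

If the ball meets none of the hyperplanes, then $|\nabla v|\le2/\rho$ on it. The values
of $v$ at the points $(t^2\pm x_1,x',t)$, $0<x_1<\ell_k$, then differ by at most
$4\ell_k/\rho$. In any case they differ by at most $4$. By \eqref{periods},
\[
  |a_k^+-a_k^-|\le C\ell_k^{1/2}+CN^2\big(\ell_k^{1/4}+\ell_k^{1-\theta}\big).
\]
This is at most $1/2$ for some $k$ with $\ell_k\asymp N^{-\varkappa}$. Lemma \ref{chain}
and \eqref{doubling} now give the first claim.

For $p=2$ and $\omega(s)=\sqrt s$ we have $J_2(\varepsilon)=\log(1/\varepsilon)$, and the
integral in \eqref{sobolev} is finite. The lower bound in \eqref{lograte} follows from
Proposition \ref{nn}(ii), and the upper bound is Theorem \ref{rate}.
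\end{proof}

For $p=2$ and $\omega(s)=s^\alpha$ with $1/2<\alpha\le3/4$, the same two theorems place
the error between $c\,n^{-8d(L-1)(\alpha-1/2)}$ and $C\,n^{-(\alpha-1/2)/(3d)}$. The
worst-case algebraic order therefore vanishes linearly as $\alpha$ decreases to $1/2$.

\section{Conclusion}\label{sec:concl}

In three or more dimensions, condition \eqref{criterion} on the modulus of the velocity
is necessary and sufficient for the LSNN method to capture all bounded solutions of
bounded variation. When it holds, no assumption is needed on the shape of the interfaces
or on the variation of the jumps. When it fails, no choice of depth, width, or weights
recovers a single flat jump in our example. Lowering the exponent of the residual lowers
the threshold, and the $L^1$ residual removes it.

Several points are not settled here. For $d=2$ we have proved only sufficiency. Our
counterexamples for $p=2$ lie in $W^{1,q}$ for any prescribed $q<2-2/d$, and we do not
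know whether they exist for $2-2/d\le q<2$. Above the threshold, the upper and lower
powers of $n$ do not match. Finally, all results concern the exact functional, and
quadrature and training errors are not included.

\appendix
\section*{Appendix. The proof of Lemma \ref{cell}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}

The field joins each of the two time faces of $U$ to a family of small cubes through a
dyadic tree, and it connects the two families by a permutation. Each node of the trees
carries a rescaled copy of the whole field. As noted in the introduction, this
mechanism follows \cite{Kumar,BCK}.

The inequality $q<q_p$ is equivalent to $m(p'-1)(q-1)<m-q$. We can therefore fix a
number $a$ and an integer $M$ with
\[
  a>m(p'-1),\qquad a(q-1)<m-q,\qquad M>\frac{a+1}{1-\theta}.
\]
Put
\[
  \sigma=2^{-1/M}\in[2^{-1/2},1),\qquad\mu_k=\sigma^k,\qquad
  r_k=2^{-k}\mu_k,\qquad\tau_k=\mu_k^a .
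\]
Then $r_k\le2^{-k}\le\tau_k$, and each of the sequences
\begin{equation}\label{geometric}
  \tau_k,\qquad\tau_k\mu_k^{-m(p'-1)},\qquad\mu_k^{m-q}\tau_k^{1-q},\qquad
  \frac{2^{-k(1-\theta)}}{\mu_k\tau_k}
\end{equation}
decays geometrically. Let $k_0$ be a large multiple of $M$; all sums below run over
$k\ge k_0$. Put $t_k=\frac12-2\sum_{i\ge k}\tau_i$, so that $t_{k_0}>0$ and
$t_{k+1}=t_k+2\tau_k$.

Let $\cD_k$ be the set of dyadic subcubes of $Q$ of side $2^{-k}$. For $D\in\cD_k$ with
center $c_D$, define its \emph{core} and its two boxes by
\[
  D^\flat=c_D+r_kQ,\qquad K_D^+=D^\flat\times[t_k,t_k+\tau_k],\qquad
  K_D^-=D^\flat\times[-t_k-\tau_k,-t_k].
\]
All these boxes are disjoint. Let $\mathcal X$ be the Banach space of fields in
$C^{0,\theta}\cap W^{1,q}(\R^d;\R^m)$ that are supported in $U$ and divergence free in
$x$. Its norm is the H\"older seminorm plus the $L^q$ norm of the gradient in $(x,t)$.

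\paragraph{Moving a cube.}
Fix $\chi\in C_c^\infty(\operatorname{int}Q)$ with $\chi=1$ near $\sigma Q$. For
$e\in\R^m$ define the field $X_e$ by
\[
  (X_e)_i(x)=\frac1{m-1}\sum_{j=1}^m\partial_j\big(\chi(x)(e_ix_j-x_ie_j)\big).
\]
This uses $m\ge2$. The field is divergence free, depends linearly on $e$, and equals $e$
on $\sigma Q$. For a smooth path $c(t)$ and $\rho>0$, the field
\begin{equation}\label{mover}
  X_{c'(t)}\big((x-c(t))/\rho\big)
\end{equation}
is supported in $c(t)+\rho Q$. It \emph{carries} the cube $E(t)=c(t)+\sigma\rho Q$, in
the sense that it equals $c'(t)$ there. If a field $B$ carries $E(t)$ for $s<t<s'$, then
the means of a Lipschitz function $z$ over $E(s)\times\{s\}$ and $E(s')\times\{s'\}$
differ by at most
\begin{equation}\label{carry}
  \frac1{|E(s)|}\int_s^{s'}\!\!\int_{E(t)}|z_t+B\cdot\nabla_xz|\,dx\,dt .
\end{equation}
Every path below is traversed with one fixed smooth time profile that is constant near
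both ends, rescaled to the time interval in question.

\paragraph{The trees.}
Let $D'\in\cD_{k+1}$ be a child of $D\in\cD_k$. During $[t_k+\tau_k,t_{k+1}]$ use
\eqref{mover} with $\rho=r_k/2$, along the segment from $c_D+\mu_k(c_{D'}-c_D)$ to
$c_{D'}$. The cube $c(t)+\rho Q$ starts as $D^\flat\cap D'$ and ends concentric with
$D'$, so it stays in $D'$. The carried cube has side $\sigma r_k/2=r_{k+1}$. It starts
inside $D^\flat$ and ends as the core of $D'$. Let $G_k$ be the sum of these fields over
$D'$, extended to negative times by $G_k(x,-t)=-G_k(x,t)$. Since $2^{-k}\le\tau_k$,
\[
  \|G_k\|_\infty\le\frac{C2^{-k}}{\tau_k},\qquad
  \|\nabla_{x,t}G_k\|_\infty\le\frac C{\mu_k\tau_k},\qquad
  |\supp G_k|\le2\mu_k^m\tau_k .
\]
Interpolating between the first two bounds, we get
\[
  \|G_k\|_{\mathcal X}\le C\frac{2^{-k(1-\theta)}}{\mu_k\tau_k}
  +C\big(\mu_k^{m-q}\tau_k^{1-q}\big)^{1/q}.
\]
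By \eqref{geometric}, $\sum_kG_k$ converges in $\mathcal X$.

\paragraph{The permutation.}
Divide $Q$ into grid cells of side $h=2^{-k_0}r_{k_0}$, which is a power of two. Each
core $D^\flat$ with $D\in\cD_{k_0}$ consists of $2^{mk_0}$ cells. Label them by the pairs
$(D,D')$ with $D'\in\cD_{k_0}$. In every cell of the grid mark the concentric cube of side
$h/4$, and call the marked cube in the cell $(D,D')$ $E_{D,D'}$.

The marked cubes of two cells with a common face can be exchanged as follows. Let the
centers be $o\pm\frac h2e$, and let $e'$ be a coordinate vector orthogonal to $e$. Use
\eqref{mover} with $\rho=h/(4\sigma)$ along the two paths
\[
  o\pm h\big(\tfrac12e\cos\pi\lambda+\tfrac14e'\sin\pi\lambda\big),\qquad0\le\lambda\le1 .
\]
Their distance in the maximum norm is at least $h/\sqrt5>\rho$. So the two supports are
disjoint, and they stay inside the union of the two cells. Such exchanges generate all
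permutations of the cells. Performing finitely many of them in succession, we obtain a
smooth field $G\in\mathcal X$, supported in $|t|<t_{k_0}$, that carries $E_{D,D'}$ to
$E_{D',D}$ for all $D,D'$.

\paragraph{The fixed point.}
For $F\in\mathcal X$, let $\mathcal SF$ be the sum of the copies of $F$ in all the boxes
$K_D^\pm$. At level $k$ the maps $\Psi_K^{-1}$ have Lipschitz constant $1/r_k$, and the
copies have disjoint supports. Hence
\[
  \|\mathcal SF\|_{\mathcal X}\le\sum_k\Big(\frac{2r_k^{1-\theta}}{\tau_k}
  +\big(2\mu_k^m\tau_k^{1-q}\big)^{1/q}\Big)\|F\|_{\mathcal X}.
\]
Put $\Lambda=2\cdot4^m+1$. By \eqref{geometric} we can fix $k_0$ so large that
\begin{equation}\label{small}
  \|\mathcal S\|\le\tfrac12,\qquad
  \Lambda\Big(2\sum_k\tau_k\mu_k^{-m(p'-1)}\Big)^{1/p'}\le\tfrac12,\qquad
  2\Lambda\sum_k\tau_k\le\tfrac12 .
\end{equation}
Let $B\in\mathcal X$ be the unique solution of
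\[
  B=G+\sum_kG_k+\mathcal SB .
\]
The terms on the right act during disjoint time intervals. So $B$ carries all the cubes
described above, and on each box $K=K_D^\pm$ it coincides with its own copy $B_K$. Write
$Tz=z_t+B\cdot\nabla_xz$ and $\Theta_D^\pm=\Theta(z\circ\Psi_{K_D^\pm})$.

\begin{lemma}\label{recursion}
There is a constant $C_0$ such that every $z\in\Lip(U)$ satisfies
\begin{equation}\label{rec}
  \Theta(z)\le C_0\|Tz\|_{L^p(U)}
  +\Lambda\sum_k\sum_{D\in\cD_k}2^{-mk}\big(\Theta_D^++\Theta_D^-\big).
\end{equation}
\end{lemma}

\begin{proof}
For $D\in\cD_k$ let $y_D^\pm$ be the mean of $z(\cdot,\pm t_k)$ over $D^\flat$. Let
$Y_k^\pm$ be the step function on $Q$ that equals $y_D^\pm$ on $D$. Then
$Y_k^\pm\to z(\cdot,\pm\frac12)$ uniformly, and so
\begin{equation}\label{split}
  \Theta(z)\le\int_Q\int_Q|Y_{k_0}^+(y)-Y_{k_0}^-(x)|\,dx\,dy
  +\sum_\pm\sum_k\|Y_{k+1}^\pm-Y_k^\pm\|_{L^1(Q)} .
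\end{equation}
If $W\subset D^\flat$ and $|W|\ge4^{-m}|D^\flat|$, the definition of $\Theta$ gives
\begin{align}
  \frac1{|W|}\int_W\big|z(x,\pm(t_k+\tau_k))-y_D^\pm\big|\,dx&\le4^m\,\Theta_D^\pm,
  \label{outer}\\
  \frac1{|W|}\int_W\big|z(x,\pm t_k)-y_D^\pm\big|\,dx&\le(4^m+1)\,\Theta_D^\pm .
  \label{inner}
\end{align}
For the second bound, compare both terms with the mean of $z$ over the opposite time
face of the box.

Let $D'$ be a child of $D$. Apply \eqref{outer} with $W$ the initial position of the cube
that is carried to the core of $D'$, and then apply \eqref{carry}. On each side, the cubes
carried at this level sweep out a set $\Sigma_k^\pm$ of measure $\mu_{k+1}^m\tau_k$.
Summing over $D'$ with the weights $2^{-m(k+1)}$, we get
\[
  \|Y_{k+1}^\pm-Y_k^\pm\|_{L^1(Q)}
  \le4^m\sum_{D\in\cD_k}2^{-mk}\Theta_D^\pm+\mu_{k+1}^{-m}\int_{\Sigma_k^\pm}|Tz| .
\]
By H\"older's inequality the last term is at most
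$(\tau_k\mu_{k+1}^{-m(p'-1)})^{1/p'}\|Tz\|_{L^p(U)}$, and these coefficients are
summable by \eqref{geometric}.

The first term of \eqref{split} is the mean of $|y_{D'}^+-y_D^-|$ over
$D,D'\in\cD_{k_0}$. Insert the means of $z$ over $E_{D,D'}\times\{-t_{k_0}\}$ and over
$E_{D',D}\times\{t_{k_0}\}$. By \eqref{carry}, these two means differ by at most
$C\|Tz\|_{L^p(U)}$. The remaining two differences are controlled on average by
\eqref{inner}, with $W$ the union of the marked cubes in a core. Thus the first term of
\eqref{split} is at most
\[
  C\|Tz\|_{L^p(U)}+(4^m+1)\sum_{D\in\cD_{k_0}}2^{-mk_0}\big(\Theta_D^++\Theta_D^-\big).
\]
Adding these bounds proves \eqref{rec}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cell}]
Only \eqref{poincare} remains to be shown. We prove by induction on $i\ge0$ that
\begin{equation}\label{induction}
  \Theta(z)\le2C_0\|Tz\|_{L^p(U)}+2^{-i}\sqrt d\,\|\nabla z\|_\infty
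  \quad\text{for all }z\in\Lip(U).
\end{equation}
The case $i=0$ holds because $U$ has diameter $\sqrt d$. Assume \eqref{induction} for
some $i$, and apply it to $z\circ\Psi_K$ for a box $K=K_D^\pm$ of level $k$. Since
$B=B_K$ on $K$ and $r_k\le\tau_k$, \eqref{scaling} gives
\[
  \Theta_D^\pm\le2C_0\,\tau_k^{1/p'}r_k^{-m/p}\|Tz\|_{L^p(K)}
  +2^{-i}\sqrt d\,\tau_k\|\nabla z\|_\infty .
\]
There are $2\cdot2^{mk}$ boxes of level $k$, and
\[
  2^{mk}\big(2^{-mk}\tau_k^{1/p'}r_k^{-m/p}\big)^{p'}=\tau_k\mu_k^{-m(p'-1)} .
\]
The boxes are disjoint. So H\"older's inequality and \eqref{small} bound the last term
of \eqref{rec} by
\[
  C_0\|Tz\|_{L^p(U)}+2^{-i-1}\sqrt d\,\|\nabla z\|_\infty .
\]
This proves \eqref{induction} for $i+1$. Letting $i\to\infty$ gives \eqref{poincare}
with $C=2C_0$.
\end{proof}

\end{document}
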